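# Simultaneous Feature and Feature Group Recovery through Tuned Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bi-level selection looks for a regression model with at most $s_1$ features drawn from at most $s_2$ groups. It is usually attacked by hard thresholding or by a convex relaxation with a weight that balances the two levels. When $s_1$ and $s_2$ are known, theory sets this weight by a formula, while practice tunes it on the data. We ask whether tuning achieves anything that no formula can, and find that it does. In terms of the joint restricted isometry constant $\delta$ for $2s_1$ features in $2s_2+1$ groups, we show that: (1) the best convex regularizer chosen in advance guarantees recovery for $\delta<1/\sqrt3$, and no larger constant is possible; (2) trying a dimension-independent number of weights in one explicit family gives stable recovery for $\delta<1/\sqrt2$, the sharp constant of ordinary $\ell_1$ recovery; (3) for the sparse group lasso, tuning raises the sharp constant from $1/\sqrt5$ to $1/\sqrt3$. With $d$ nested levels, the best fixed regularizer has a threshold of order $d^{-1/2}$, whereas the tuned threshold stays at $1/\sqrt2$.

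**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Bi-level selection, sparse group lasso, restricted isometry, parameter tuning

## 1. INTRODUCTION

High-dimensional features often come in groups, and one then wants a model that is economical in both features and groups. Xiang, Yang and Ye [15] impose the two budgets directly and solve the resulting projection problem, sparse group hard thresholding (SGHT), by dynamic programming. Among their reasons for avoiding convex relaxations are that these tend to be less accurate and that their real-valued weights are awkward to tune. We study how these two objections are related.

Formally, we observe $y=A\bar x+e$ with $A\in\mathbb R^{n\times p}$. Since more levels cost no extra effort, let $\mathcal P_1,\dots,\mathcal P_d$ be partitions of the features into *cells*. Here $\mathcal P_1$ consists of singletons and each partition refines the next. Given positive integers $s_1,\dots,s_d$, let $\Sigma$ be the set of vectors whose support meets at most $s_\ell$ cells of $\mathcal P_\ell$ for every $\ell$. The problem is

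$$\underset{x\in\Sigma}{\text{minimize}}\quad \tfrac12\|Ax-y\|^2 . \tag{1}$$

The model of [15] is the case $d=2$. A convex function $R$ *recovers* $\bar x$ from $A$ if $\bar x$ is the unique minimizer of $R$ on $\{x:Ax=A\bar x\}$. Our question is the following. *Once the budgets are known, can tuning a convex relaxation succeed under weaker conditions than every single convex regularizer?*

Earlier guarantees follow two lines. For thresholding, [15] assumes that an ordinary or a group restricted isometry property (RIP) holds with constant below $1/2$ at three times the budget, or below $1/4$ at twice the budget. Zhang et al. [16] obtain minimax rates when the joint constant for $5s_1$ features in $3s_2$ groups is below $0.11$. For ordinary sparsity, the conditions $\delta_{2s}<1/3$ [6] and $\delta_{3s}<(\sqrt5-1)/2$ [17] are known to suffice.

On the convex side, the sharp condition for $\ell_1$ minimization is $\delta_{2s}<1/\sqrt2$ [1, 3], and it extends to group sparsity alone [11, 13]. The sparse group lasso [5], with a weight determined by the budgets, has nearly optimal sample complexity for random designs [2]. Closest to us is the work of Traonmilin, Gribonval and Vaiter [13, 14], who ask for the best *fixed* regularizer of a model. For separate budgets on two disjoint blocks of coordinates, they optimize over weighted $\ell_1$ norms and obtain the sufficient constant $1/\sqrt3$. For simultaneously sparse and low-rank matrices, even optimally tuned combinations of the usual norms are known to be suboptimal [8, 10].

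In this paper we answer the question affirmatively. Our contributions are: (1) a fixed-point argument showing that a good weight always exists under the single-level RIP threshold; (2) an algorithm that finds a solution by combining a grid search with SGHT; (3) matching counterexamples, including one that applies to all convex regularizers.

Section 2 presents the algorithm and its variants. Section 3 proves that a good weight exists, and Section 4 states the recovery guarantee. Section 5 gives the counterexamples and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $x_T$ is $x$ with the entries outside $T$ set to zero. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

## 2. OPTIMIZATION ALGORITHMS

Let $R_\theta$ be a family of norms indexed by weights $\theta\in\mathbb R^d_+$ with $\sum_\ell\theta_\ell=1$. For each $\theta$ in a finite set $\Gamma$ we solve

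$$\underset{x}{\text{minimize}}\quad R_\theta(x)+\lambda\|Ax-y\|, \tag{2}$$

and we let Problem (1) choose among the solutions.

> **Algorithm 1** Convex relaxation with selection by hard thresholding
>
> **Input:** $A$, $y$, the budgets, $\lambda$, $\Gamma$
>
> 1. For each $\theta\in\Gamma$, compute a solution $\hat x^\theta$ of (2).
> 2. For each $\theta\in\Gamma$, let $x^\theta$ be a nearest point of $\Sigma$ to $\hat x^\theta$.
> 3. Return an $x^\theta$ with the smallest residual $\|Ax^\theta-y\|$.

For $d=2$, Step 2 is SGHT and takes $O(s_1s_2p+p\log p)$ time [15]. Variants arise from the choice of regularizer and the choice of weights.

### 2.1 Choice of Regularizer

The first family is the sparse group lasso [5] and its hierarchical version [7]:

$$\Lambda_\theta(x)=\sum_{\ell=1}^d\frac{\theta_\ell}{\sqrt{s_\ell}}\sum_{C\in\mathcal P_\ell}\|x_C\|.$$

The second is the Obozinski–Bach relaxation [9] of a weighted count of the cells in use:

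$$\Omega_\theta(x)=\inf_{\pi\in\mathbb R_+^p}\frac12\Big(\sum_j\frac{x_j^2}{\pi_j}+c_\theta(\pi)\Big),\qquad c_\theta(\pi)=\sum_{\ell=1}^d\frac{\theta_\ell}{s_\ell}\sum_{C\in\mathcal P_\ell}\max_{j\in C}\pi_j .$$

In both cases (2) is a second-order cone program with $O(pd)$ variables.

### 2.2 Choice of Weights

Table 1 assigns a number $K$ to each variant. Fix an integer $t\ge2$, which will be the RIP order, and put

$$r=t-1,\qquad \tau(K)=\sqrt{\frac{r}{r+K}} .$$

Given $0<\delta<\tau(K)$, define

$$\beta_0=\frac{\delta}{\sqrt{r(1-\delta^2)}},\qquad \beta=\sqrt K\beta_0<1,\qquad \varepsilon=\frac{1-\beta}3,\qquad \lambda=\frac{\sqrt{1+\delta}}{(1-\delta)\beta_0}.$$

The *fixed* variants use only $\theta=(1/d,\dots,1/d)$. The *tuned* variants use $m=\lceil 2d^2/\varepsilon^3\rceil$ and the grid

$$\Gamma=\Big\{\theta:\ \theta_\ell=\frac\varepsilon d+(1-\varepsilon)\frac{i_\ell}m,\quad i_\ell\in\mathbb Z_{\ge0},\quad \sum_\ell i_\ell=m\Big\}. \tag{3}$$

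**Table 1: The four variants.**

| Regularizer | Weights | $K$ | $\tau(K)$ for $d=t=2$ |
|---|---|---|---|
| $\Lambda_\theta$ | fixed | $d^2$ | $1/\sqrt5$ |
| $\Lambda_\theta$ | tuned | $d$ | $1/\sqrt3$ |
| $\Omega_\theta$ | fixed | $d$ | $1/\sqrt3$ |
| $\Omega_\theta$ | tuned | $1$ | $1/\sqrt2$ |

*Remark 1.* The grid has at most $(m+1)^{d-1}$ points, whatever the dimensions, budgets and group sizes. For bi-level selection this is $O(\varepsilon^{-3})$. We have not optimized this number.

## 3. EXISTENCE OF A GOOD WEIGHT

A bi-level relaxation can fail in two ways. A kernel vector may move mass into too many new features, or into too many new groups. The first failure calls for more weight on features and the second for more weight on groups. If every weight failed, then, because the kernel is a linear space, we could interpolate between the two failures and obtain a balanced one. The RIP rules out balanced failures up to the single-level threshold.

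The next proposition makes this precise. In its application, $a(w)$ is the error on the true support, $z_\theta$ is a subgradient, and $L_\ell(w)$ is the cost at level $\ell$ of the error off the support. The proof uses a partition of unity, as in Fan's minimax inequality [4].

Let $\Theta=\{\theta:\sum_\ell\theta_\ell=1,\ \theta_\ell\ge\varepsilon/d\}$. Call two positive weight vectors *$\gamma$-close* if each is at most $1+\gamma$ times the other in every coordinate.

**PROPOSITION 1.** *Let $\mathcal W$ be a convex subset of a Euclidean space and let $a$ be a linear map. Let $L_1,\dots,L_d:\mathcal W\to[0,\infty)$ be convex, with continuous differences $L_\ell-L_1$. Write $L_\theta=\sum_\ell\theta_\ell L_\ell$ and $L_*=\max_\ell L_\ell$. Suppose that*

1. *$\|a(w)\|\le\beta L_*(w)$ on $\mathcal W$;*
2. *vectors $z_\theta$, $\theta\in\Theta$, satisfy $\|z_\theta\|\le1$, and $\|z_\theta-z_{\theta'}\|\le\gamma$ whenever $\theta,\theta'$ are $\gamma$-close.*

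*Then some $\theta$ in the grid (3) satisfies $-\langle z_\theta,a(w)\rangle\le(1-\varepsilon)L_\theta(w)$ for all $w\in\mathcal W$.*

PROOF. Suppose that every $\theta'\in\Gamma$ has a point $w_{\theta'}$ violating this inequality. For $\theta\in\Theta$ consider the convex set

$$\mathcal B_\theta=\{w\in\mathcal W:\ -\langle z_\theta,a(w)\rangle>(1-2\varepsilon)L_\theta(w)\}.$$

We claim that $w_{\theta'}\in\mathcal B_\theta$ whenever $\|\theta-\theta'\|_\infty<1/m$. Such weights are $\gamma$-close for $\gamma=\varepsilon^2/(2d)$. Also $\|a\|\le L_*\le(d/\varepsilon)L_{\theta'}$. At the point $w_{\theta'}$ we therefore have

$$-\langle z_\theta,a\rangle>(1-\varepsilon)L_{\theta'}-\frac{\gamma d}{\varepsilon}L_{\theta'}=\Big(1-\frac{3\varepsilon}2\Big)L_{\theta'}\ge(1-2\varepsilon)(1+\gamma)L_{\theta'}\ge(1-2\varepsilon)L_\theta ,$$

which proves the claim.

Every $\theta\in\Theta$ is at $\ell_\infty$-distance less than $1/m$ from $\Gamma$. Let $w(\theta)$ be the average of the points $w_{\theta'}$ with weights proportional to $\max\{0,\,1/m-\|\theta-\theta'\|_\infty\}$. Then $w(\theta)$ is continuous in $\theta$ and lies in $\mathcal B_\theta$.

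Put $F_\ell(\theta)=(L_\ell-L_1)(w(\theta))$. By Brouwer's theorem, the continuous map $\theta\mapsto\operatorname{Proj}_\Theta(\theta+F(\theta))$ has a fixed point $\theta$. This point maximizes $\theta''\mapsto\langle F(\theta),\theta''\rangle$ over $\Theta$, and hence also $\theta''\mapsto L_{\theta''}(w(\theta))$. So $L_\theta\ge(1-\varepsilon)L_*$ at $w(\theta)$. At that point,

$$\beta L_*\ge-\langle z_\theta,a\rangle>(1-2\varepsilon)(1-\varepsilon)L_*\ge(1-3\varepsilon)L_*=\beta L_*,$$

a contradiction. □

## 4. RECOVERY ANALYSIS

Call a set of features *admissible* if it meets at most $ts_\ell+\ell-1$ cells of $\mathcal P_\ell$ for every $\ell$. The *joint RIP constant* $\Delta_t(A)$ is the least $\delta$ such that

$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$$

for all $v$ with admissible support. For $d=t=2$, these vectors have at most $2s_1$ features in at most $2s_2+1$ groups.

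**THEOREM 1.** *Consider any variant in Table 1 and suppose that $\Delta_t(A)\le\delta<\tau(K)$. For every $\bar x\in\Sigma$ there is a $\theta\in\Gamma$ such that $R_\theta$ recovers $\bar x$ from $A$ and, for every $y$, every solution of (2) satisfies*

$$\|\hat x^\theta-\bar x\|\le C_0\|y-A\bar x\|,\qquad C_0=4\lambda d\sqrt K/\varepsilon^2 .$$

*The output $x$ of Algorithm 1 satisfies, for all $\bar x\in\Sigma$,*

$$\|x-\bar x\|\le\frac{2+2C_0\sqrt{1+\delta}}{\sqrt{1-\delta}}\,\|y-A\bar x\|.$$

The proof is in Appendix A. Take $d=t=2$ and let $\bar x=x^*$ be a global optimum of Problem (1). Tuning $\Omega_\theta$ then gives $\|x-x^*\|=O(\|y-Ax^*\|)$ whenever $\Delta_2(A)<1/\sqrt2$. This is the form of the limiting error bound in [15], although our constant is larger and our algorithm more expensive.

The hypothesis is weaker than both hypotheses of [15]. With subscripts for ordinary and superscripts for group RIP constants, those are $c_1=\min\{\delta_{3s_1},\delta^{3s_2}\}<1/2$ and $c_2=\min\{\delta_{2s_1},\delta^{2s_2}\}<1/4$. We have $\Delta_2(A)\le c_1\le2c_2$. The first inequality is immediate. For the second, split $v$ into three disjointly supported pieces, each within the relevant budget. The quadratic form $Q(v)=\|Av\|^2-\|v\|^2$ satisfies

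$$Q(v_1+v_2+v_3)=\sum_{i<j}\Big[\tfrac34Q(v_i+v_j)-\tfrac14Q(v_i-v_j)\Big],$$

which gives $\delta_{3s_1}\le2\delta_{2s_1}$ and $\delta^{3s_2}\le2\delta^{2s_2}$.

## 5. WORST-CASE DESIGNS

### 5.1 Convex Relaxations

A *symmetry* is a signed permutation of the features that maps each partition to itself. A function invariant under all symmetries is called *symmetric*. Both of our families are symmetric.

**THEOREM 2.** *Let $d,t\ge2$ and $0<\delta<1$. For each statement below there are nested partitions and budgets for which it holds. All matrices mentioned satisfy $\Delta_t(A)\le\delta$.*

*(a) Suppose that $\delta>\tau(d)$ and $d\le2r$, or that $\delta>\sqrt{t/(t+d)}$. Then every convex $R:\mathbb R^p\to\mathbb R$ fails to recover some $\bar x\in\Sigma$ from some $A$.*

*(b) If $\delta>\tau(d^2)$, every $\Lambda_\theta$ fails to recover some $\bar x\in\Sigma$ from some $A$.*

*(c) If $\delta>\tau(d)$, there are $A$ and $\bar x\in\Sigma$ on which all $\Lambda_\theta$ fail.*

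*(d) If $\delta>\tau(1)$, there are $A$ and $\bar x\in\Sigma$ on which all symmetric convex functions fail.*

The proof is in Appendix B. Part (d) is essentially the single-level example of [1, 3] and is included to complete the picture.

For bi-level selection the condition $d\le2r$ always holds. Hence, at every order $t$, all four thresholds are the best possible among constants independent of the problem size. The third row of Table 1 is moreover optimal among *all* convex regularizers, and the fourth row exceeds it.

For $t=2$ and general $d$, the best threshold of a fixed convex regularizer lies between $1/\sqrt{d+1}$ and $\sqrt{2/(d+2)}$. The tuned threshold is $1/\sqrt2$, so the ratio between the two is unbounded.

### 5.2 Hard Thresholding

The unit-step iteration analyzed in [15] does not reach $1/\sqrt2$ from arbitrary starting points. Take two features in separate groups, $s_1=s_2=1$, unit columns with inner product $\delta$, and $y=A(1,0)^T$. All RIP constants are at most $\delta$. A gradient step sends $(0,\delta)$ to $(1-\delta^2,\delta)$. If $\delta>(\sqrt5-1)/2\approx0.618$, SGHT sends this point back to $(0,\delta)$.

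## 6. CONCLUSIONS

We have determined what tuning is worth for bi-level recovery under the joint RIP. The second budget lowers the threshold of the best single convex regularizer from $1/\sqrt2$ to $1/\sqrt3$, and a one-dimensional search restores it. These are worst-case statements and do not quantify the gain on random designs. It remains open whether the extra $\ell-1$ cells in the RIP order are needed, what the exact fixed threshold is for $d>2(t-1)$, and whether a good weight can be found in time polynomial in $d$.

## APPENDIX

## A. PROOF OF THEOREM 1

Fix $\bar x\in\Sigma$ with support $S$. A cell is *free* if it is disjoint from $S$. For $h\in\mathbb R^p$ and $\pi\in\mathbb R_+^{S^c}$ put

$$E(h,\pi)=\sum_{j\notin S}\frac{h_j^2}{\pi_j},\qquad P_\ell(\pi)=\frac1{s_\ell}\sum_{C\in\mathcal P_\ell\text{ free}}\ \max_{j\in C}\pi_j .$$

Write $P_*=\max_\ell P_\ell$ and $P_\theta=\sum_\ell\theta_\ell P_\ell$. The function $E$ is jointly convex, and each $P_\ell$ is convex and continuous.

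### A.1 Consequences of the Joint RIP

**LEMMA 1.** *Let $1\le i\le d$ and $q\in[0,1]^{S^c}$, with $P_\ell(q)\le r$ for all $\ell\le i$. There is a random set $U\subseteq S^c$ with $\Pr[j\in U]=q_j$ that meets at most $rs_\ell+\ell-1$ free cells of $\mathcal P_\ell$ for every $\ell\le i$.*

PROOF. We use induction on $i$. Consider the free cells $C\in\mathcal P_i$ with $b_C=\max_{j\in C}q_j>0$. Given numbers $b'_C\in[0,1]$, obtain $q(b')\in[0,1]^{S^c}$ by multiplying $q$ by $b'_C/b_C$ on each such cell.

The map $b'\mapsto q(b')$ is affine. So is $P_\ell(q(b'))$ for $\ell\le i$, because the partitions are nested. The $i$ constraints $P_\ell(q(b'))\le r$ thus cut a polytope containing $b$ out of the unit cube. Write $b$ as the mean of a random vertex $b'$, so that $\mathbb E\,q(b')=q$.

A vertex has at most $i$ fractional coordinates, and it satisfies $\sum_Cb'_C\le rs_i$. If it has a fractional coordinate, at most $rs_i-1$ coordinates equal one. In all cases it has at most $rs_i+i-1$ nonzero coordinates.

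If $i=1$, a fractional coordinate would force $\sum_Cb'_C=rs_1$ with exactly one non-integer term, which is impossible. So $q(b')$ is the indicator of the required set. If $i>1$, apply the induction hypothesis to $q(b')$. The resulting set lies in the support of $q(b')$, so it also obeys the bound at level $i$. □

The next lemma adapts the averaging argument of Cai and Zhang [1] (see also [13]), with Lemma 1 in place of their polytope decomposition.

**LEMMA 2.** *If $E(h,\pi)<\infty$ and $D=\sqrt{E(h,\pi)P_*(\pi)}+\lambda\|Ah\|$, then $\|h_S\|\le\beta_0D$ and $\|h\|\le2D$.*

PROOF. Let $q_j=\min\{1,r\pi_j/P_*\}$, with $q=0$ if $\pi=0$. Note that $q_j=0$ implies $h_j=0$. Take $U$ from Lemma 1 with $i=d$, so that $S\cup U$ is admissible. Let $v$ equal $h_j$ on $S$, $h_j/q_j$ on $U$, and zero elsewhere. Put

$$T=S\cup\{j:q_j=1\},\qquad X=\|h_T\|,\qquad V=\sum_{j\notin T}\frac{h_j^2}{q_j}\le\frac{EP_*}r .$$

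Then $T\subseteq S\cup U$, $v_T=h_T$, $\mathbb Ev=h$ and $\mathbb E\|v\|^2=X^2+V$. The RIP on $S\cup U$ gives $\langle Ah_T,Av\rangle\ge X^2-\delta X\|v\|$. Taking expectations,

$$\sqrt{1+\delta}\,X\|Ah\|\ge\langle Ah_T,Ah\rangle\ge X^2-\delta X\sqrt{X^2+V}.$$

Hence $\psi(X):=X-\delta\sqrt{X^2+V}\le\sqrt{1+\delta}\,\|Ah\|$, and this also holds if $X=0$. The function $\psi$ has slope at least $1-\delta$ and vanishes at $\delta\sqrt{V/(1-\delta^2)}$. Therefore

$$X\le\delta\sqrt{\frac V{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\|Ah\|\le\beta_0D .$$

Finally, $\|h_S\|\le X$ and $\|h\|\le X+\sqrt V\le2D$. □

### A.2 Linearization of the Regularizers

For each family we construct the objects of Proposition 1. Every $w\in\mathcal W$ will determine a vector $h\in\mathbb R^p$, and we set $a(w)=h_S$. The vectors $z_\theta$ will be supported on $S$. Besides condition 2 of the proposition, we verify two facts.

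**(F1)** For every $h$, with the infimum taken over the $w$ that determine $h$,
$$R_\theta(\bar x+h)-R_\theta(\bar x)+\lambda\|Ah\|\ \ge\ \langle z_\theta,h\rangle+\inf_wL_\theta(w).$$

**(F2)** For every $w$, Lemma 2 applies with some $D$ satisfying $D\le\sqrt K\,L_*(w)$ in the tuned variant, and $D\le\sqrt K\,L_\theta(w)$ in the fixed variant.

**The family $\Omega_\theta$.** Take

$$\mathcal W=\{(h,\pi):E(h,\pi)<\infty\},\qquad L_\ell=\tfrac12(E+P_\ell)+\lambda\|Ah\| .$$

The $L_\ell$ are convex and have continuous differences. We have $\sqrt{EP_*}\le\frac12(E+P_*)$. For uniform $\theta$ we also have $P_*\le dP_\theta$, so $\sqrt{EP_*}\le\frac{\sqrt d}2(E+P_\theta)$. This proves (F2).

If $S$ is empty, set $z_\theta=0$; then (F1) and condition 2 are immediate. Otherwise, for any positive $\theta$, not necessarily normalized, consider

$$G_\theta(\rho)=\sum_{j\in S}\bar x_j^2/\rho_j+c_\theta(\rho),\qquad \rho\in(0,\infty)^S,$$

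where $\rho$ is extended by zero. This function is strictly convex and tends to infinity at the boundary and at infinity. Let $\rho^\theta$ be its unique minimizer, and put $(z_\theta)_j=\bar x_j/\rho_j^\theta$ on $S$.

Let $\pi\ge0$ be supported on $S$. Perturbing $\rho^\theta$ in the direction $\pi$ and using the sublinearity of $c_\theta$ gives

$$\sum_{j\in S}(z_\theta)_j^2\,\pi_j\le c_\theta(\pi). \tag{4}$$

For normalized $\theta$, taking $\pi$ to be the indicator of $S$ yields $\|z_\theta\|\le1$. Optimality under rescaling of $\rho^\theta$ gives $c_\theta(\rho^\theta)=\sum_{j\in S}\bar x_j^2/\rho_j^\theta=\langle z_\theta,\bar x\rangle$. Hence $\Omega_\theta(\bar x)\le\langle z_\theta,\bar x\rangle$.

For any $\pi\in\mathbb R_+^p$, separating the free cells from the others shows that $c_\theta(\pi)\ge c_\theta(\pi_S)+P_\theta(\pi_{S^c})$. By (4) and the arithmetic–geometric mean inequality on $S$,

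$$\frac12\Big(\sum_j\frac{(\bar x_j+h_j)^2}{\pi_j}+c_\theta(\pi)\Big)\ge\langle z_\theta,\bar x+h\rangle+\frac12\big(E(h,\pi_{S^c})+P_\theta(\pi_{S^c})\big).$$

Taking the infimum over $\pi$ proves (F1).

To compare different weights we use a lattice argument in the manner of Topkis [12]. Let $\theta\le\theta'$ coordinatewise, with minimizers $\rho,\rho'$. Write $\vee,\wedge$ for the coordinatewise maximum and minimum. On every cell,
$$\max(\rho\vee\rho')+\max(\rho\wedge\rho')\le\max\rho+\max\rho' .$$
The first term of $G_\theta$ is separable and $c_{\theta'-\theta}$ is nondecreasing, so

$$G_\theta(\rho\vee\rho')+G_{\theta'}(\rho\wedge\rho')\le G_\theta(\rho)+G_{\theta'}(\rho').$$

Uniqueness of the minimizers forces $\rho'\le\rho$. Moreover $\rho^{\kappa\theta}=\rho^\theta/\sqrt\kappa$ for $\kappa>0$. If two weights are $\gamma$-close, it follows that corresponding entries of $z_\theta$ and $z_{\theta'}$ have the same sign and differ by a factor of at most $\sqrt{1+\gamma}$. Thus $\|z_\theta-z_{\theta'}\|\le\gamma$, and condition 2 holds.

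**The family $\Lambda_\theta$.** Take $\mathcal W=\mathbb R^p$, $w=h$ and

$$Y_\ell=\frac1{\sqrt{s_\ell}}\sum_{C\in\mathcal P_\ell\text{ free}}\|h_C\|,\qquad L_\ell=Y_\ell+\lambda\|Ah\|,\qquad z^\ell=\frac1{\sqrt{s_\ell}}\sum_{C\in\mathcal P_\ell\text{ not free}}\frac{\bar x_C}{\|\bar x_C\|}.$$

Let $z_\theta=\sum_\ell\theta_\ell z^\ell$. Condition 2 follows from $\|z^\ell\|\le1$. Fact (F1) follows from the subgradient inequality on the cells that are not free.

For (F2), let $j\notin S$. Put $\pi_j=0$ if $h_j=0$. Otherwise let $\pi_j$ be the minimum of $\sqrt{s_\ell}\,\|h_C\|/Y_\ell$ over all $\ell$ and free cells $C\in\mathcal P_\ell$ containing $j$. Then $P_\ell(\pi)\le1$ for every $\ell$. Bounding $1/\pi_j$ by the sum of the reciprocals gives $E\le\sum_\ell Y_\ell^2$. Hence $D\le(\sum_\ell Y_\ell^2)^{1/2}+\lambda\|Ah\|$. This is at most $\sqrt d\,L_*$, and it is at most $dL_\theta$ for uniform $\theta$.

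### A.3 The Error Bounds

In a tuned variant, (F2) and Lemma 2 give $\|h_S\|\le\beta L_*$. Proposition 1 then supplies a $\theta\in\Gamma$, independent of $y$, such that on $\mathcal W$

$$\langle z_\theta,h\rangle+L_\theta\ge\varepsilon L_\theta\ge\frac{\varepsilon^2}dL_*\ge\frac{\varepsilon^2}{2d\sqrt K}\|h\| .$$

In a fixed variant they give $\|h_S\|\le\beta L_\theta$. The left side is then at least $3\varepsilon L_\theta\ge3\varepsilon\|h\|/(2\sqrt K)$. In both cases (F1) yields

$$R_\theta(\bar x+h)-R_\theta(\bar x)+\lambda\|Ah\|\ge\frac{\varepsilon^2}{2d\sqrt K}\|h\|\qquad\text{for all }h. \tag{5}$$

Taking $Ah=0$ shows that $R_\theta$ recovers $\bar x$. Now let $e=y-A\bar x$ and $h=\hat x^\theta-\bar x$. Optimality in (2) bounds the left side of (5) by $\lambda(\|e\|-\|Ah-e\|+\|Ah\|)\le2\lambda\|e\|$. So $\|h\|\le C_0\|e\|$.

Since $\bar x\in\Sigma$, projection gives $\|x^\theta-\bar x\|\le2C_0\|e\|$. Differences of elements of $\Sigma$ have admissible support. The residual of $x^\theta$, and hence that of the output $x$, is thus at most $(1+2C_0\sqrt{1+\delta})\|e\|$. The last claim follows from $\sqrt{1-\delta}\,\|x-\bar x\|\le\|Ax-y\|+\|e\|$. □

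## B. PROOF OF THEOREM 2

### B.1 The Construction

Take an alphabet that is the disjoint union of $H$, $J$ and $\{\star\}$, with $|H|=N\le|J|=M$. The features are the words $(i_d,\dots,i_1)$. A cell of $\mathcal P_\ell$ consists of the words with a given prefix $(i_d,\dots,i_\ell)$. Define the pairwise disjoint sets

$$B_\ell=H^{d-\ell+1}\times\{\star\}^{\ell-1},\qquad B'_\ell=H^{d-\ell}\times J\times\{\star\}^{\ell-1}.$$

Let $f_\ell,f'_\ell$ be their indicators, scaled to unit Euclidean norm, and let $\nu=\sqrt{N/M}$. Then $f_\ell$ and $\nu f'_\ell$ both have $\ell_1$ norm $N^{(d-\ell+1)/2}$. Set

$$s_\ell=\sum_{k\ge\ell}N^{d-k+1}=(1+o(1))N^{d-\ell+1},$$

so that the span of $f_1,\dots,f_d$ lies in $\Sigma$. All asymptotics refer to $N\to\infty$.

A symmetric convex $R$ is nondecreasing in each $|x_j|$. For $\xi\in\mathbb R_+^d$ it satisfies

$$R\Big(\xi_\ell\nu f'_\ell+\sum_{k>\ell}\xi_kf_k\Big)\le R\Big(\sum_k\xi_kf_k\Big). \tag{6}$$

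To see this, delete the terms with $k<\ell$ on the right. Then average over the permutations of the letter $i_\ell$ that fix $\star$ and send $H$ into $J$. These symmetries fix $f_k$ for $k>\ell$, and the average image of $f_\ell$ is $\nu f'_\ell$.

As in [1, 3], our matrices are scaled projections with a one-dimensional kernel.

**LEMMA 3.** *Let $K>0$, $b\in\{r,t\}$ and $\delta_0=\sqrt{b/(b+K)}<\delta<1$. Put $\mu=\delta_0/(1+\delta_0)$ and $M=\lceil Nb/\mu\rceil$. The following holds for all large $N$. Let $c,u\in\mathbb R_+^d$ satisfy $\|c\|=1$ and $\|u\|^2=K$. If $b=r$, assume also that $c_1^2\ge\min\{1,K/(4r^2)\}$. Then*

$$h=-\sum_\ell c_\ell f_\ell+\nu\sum_\ell u_\ell f'_\ell$$

*lies in the kernel of a matrix $A$ with $\Delta_t(A)\le\delta$.*

PROOF. Let an admissible set $T$ contain a fraction $\alpha$ of $B_1$ and a fraction $\alpha'_\ell$ of $B'_\ell$. A cell of $\mathcal P_\ell$ contains at most $N^{\ell-1}$ points of $B_1$. The points of $B'_\ell$ lie in distinct cells of $\mathcal P_\ell$, none of which meets $B_1$. Counting cells gives $\alpha+\alpha'_\ell/\nu^2\le t+o(1)$. Hence, uniformly in $T$, $c$ and $u$,

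$$\|h_T\|^2\le1-c_1^2(1-\alpha)+K\nu^4(t-\alpha)+o(1)\le1+bK\nu^4+o(1).$$

The last inequality is clear for $b=t$. For $b=r$ it follows from

$$K\nu^4\le\frac{K\mu^2}{r^2}=\frac{1-\delta_0}{r(1+\delta_0)}$$

and $\mu\le1/2$, which together give $K\nu^4\le\min\{1,K/(4r^2)\}\le c_1^2$.

Since $\nu^2\to\mu/b$, we have $1+bK\nu^4\to2/(1+\delta_0)$ and $\|h\|^2=1+K\nu^2\to1/\delta_0$. For large $N$, therefore, $\|h_T\|^2/\|h\|^2\le2\delta/(1+\delta)$ for every admissible $T$.

Let $A=\sqrt{1+\delta}\,(I-hh^T/\|h\|^2)$. For $v$ supported on $T$,

$$\|Av\|^2=(1+\delta)\Big(\|v\|^2-\frac{\langle h_T,v\rangle^2}{\|h\|^2}\Big),$$

which lies between $(1-\delta)\|v\|^2$ and $(1+\delta)\|v\|^2$. □

Below, $\eta<1$ is fixed so close to one that $\delta_0<\delta$ for the stated value of $K$.

### B.2 Arbitrary Convex Regularizers

For part (a) take $K=\eta^2d$. Use $b=r$ under the first hypothesis and $b=t$ under the second. When $d\le2r$ we have $1/d\ge K/(4r^2)$. So in both cases Lemma 3 applies to each of

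$$h^\ell=-\frac1{\sqrt d}\sum_kf_k+\eta\sqrt d\,\nu f'_\ell,\qquad \ell=1,\dots,d.$$

Suppose that $R$ recovers every element of $\Sigma$ from every $A$ with $\Delta_t(A)\le\delta$. Symmetries preserve $\Sigma$ and $\Delta_t$, so the average of $R$ over all symmetries has the same property. We may thus assume that $R$ is symmetric and that

$$R(x+\alpha h^\ell)>R(x)\qquad(x\in\Sigma,\ \alpha\ne0,\ 1\le\ell\le d). \tag{7}$$

Choose $0<\kappa<1$ with $\eta(1+d\kappa)<1$. The convex function $\xi\mapsto R(\sum_k\xi_kf_k)$ is differentiable almost everywhere. Pick a point of differentiability with $0<\xi_k<\kappa\xi_{k+1}$ for all $k<d$. Let $x=\sum_k\xi_kf_k$, let $g_1,\dots,g_d\ge0$ be the partial derivatives there, and put $g=\sum_kg_k$.

We have $g>0$. Otherwise $x$ minimizes $R$ on the span of the $f_k$, so $R(x)=R(0)$. The symmetries act transitively on the features. By monotonicity, $R$ then equals $R(0)$ on small multiples of every coordinate vector. By convexity it is constant near $0$, contradicting (7).

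The directional derivative $R'(x;\cdot)$ is sublinear, and it equals $\sum_kg_kv_k$ at $\sum_kv_kf_k$. By (6),
$$R'\Big(x;\ \xi_\ell\nu f'_\ell-\sum_{k\le\ell}\xi_kf_k\Big)\le0 .$$
It follows that $R'(x;\nu f'_\ell)\le\sum_{k\le\ell}g_k\xi_k/\xi_\ell\le g_\ell+\kappa g$. Consequently

$$\sum_\ell R'(x;h^\ell)\le-\sqrt d\,g+\eta\sqrt d\,(1+d\kappa)g<0 .$$

Some $h^\ell$ is therefore a descent direction at $x$, contradicting (7).

### B.3 The Remaining Cases

Take $b=r$, $c=(1,0,\dots,0)$ and $\bar x=f_1$. We estimate the derivative of $\sum_{C\in\mathcal P_\ell}\|x_C\|$ at $\bar x$ in the direction $h$ of Lemma 3.

The cells meeting $B_1$ contribute $-N^{(d-\ell+1)/2}$, because the vectors $f'_k$ vanish on $B_1$. On the other cells, $h$ is supported on $\bigcup_{k\ge\ell}B'_k$. Their contribution is at most its $\ell_1$ norm there, which is $\sum_{k\ge\ell}u_kN^{(d-k+1)/2}$. Dividing by $\sqrt{s_\ell}$ and summing with weights $\theta_\ell$ gives, uniformly in $\theta$,

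$$\Lambda'_\theta(\bar x;h)\le-1+\langle\theta,u\rangle+o(1).$$

For (b), take $K=\eta^2d^2$. Given $\theta$, choose $\ell$ with $\theta_\ell\le1/d$, and let $u_\ell=\eta d$ be the only nonzero entry of $u$. For (c), take $K=\eta^2d$ and $u=(\eta,\dots,\eta)$, which does not depend on $\theta$. In both cases $\langle\theta,u\rangle\le\eta$. For large $N$ the kernel vector $h$ is thus a descent direction, and recovery fails.

For (d), take $K=1$ and $u=c$. Then $\bar x+h=\nu f'_1$, and (6) gives $R(\bar x+h)\le R(\bar x)$ for every symmetric convex $R$. □
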